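\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}

\title{Supremum of Random Dirichlet Polynomials\\ over Bounded Sub-multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the Rademacher polynomials $\sum_{n\le N}\e_nd(n)n^{-\s-it}$, $0\le\s<1/2$, when the weight $d$ is chosen after the signs. Our weights are sub-multiplicative, take values in $[0,1]$, and do not increase along divisibility. For $t=0$, the expected supremum over the weights generated by their values on $[1,y]$, $2\le y\le N$, is $N^{1/2-\s}y^{1/2}(\log 2z)^{-\kappa}$ up to powers of $\log\log 100z$, where $z=\min(y,N/y)$. Here $\kappa\approx0.05385$ is an explicit constant, related to but different from that of the multiplication table problem. This locates the value of $y$ at which the Hal\'asz--Queff\'elec bound ceases to be uniform in the weight.
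\end{abstract}

\section{Introduction}

Throughout, $\e_1,\e_2,\ldots$ are independent signs, each uniform on $\{-1,1\}$, and $s=\s+it$ with $0\le\s<1/2$. We write $P^+(n)$ for the largest prime factor of $n$, with $P^+(1)=1$. To a weight $d$ and to parameters $2\le x\le N$ we attach the random Dirichlet polynomial
\begin{equation}\label{def}
\DD_d(s)=\sum_{n\le N,\ P^+(n)\le x}\e_n\,d(n)\,n^{-s}.
\end{equation}
We write $\DD$ when $d\equiv1$. For $x=N$, Hal\'asz and Queff\'elec (see \cite{Q}) showed that $\E\sup_t|\DD(s)|$ has order $N^{1-\s}/\log N$. Lifshits and Weber \cite{LW1} found the order $N^{1/2-\s}x^{1/2}/\log x$ whenever $\pi(x)\ge N^{1/2}$, and treated weighted sums in \cite{LW2}. Weber \cite{W} then considered \emph{sub-multiplicative} weights, for which $d(mn)\le d(m)d(n)$ whenever $(m,n)=1$. His main result contains the following.

\begin{thm}[Weber]\label{weber}
Let $x=N$, and let $d\ge0$ be sub-multiplicative. Suppose that $d(n)\le Cd(n/p)$ for $p\mid n$, and that $d(p^j)\le C_1\lambda^j$ with $\lambda<\sqrt2$. Then
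\[
\E\sup_{t\in\R}|\DD_d(\s+it)|\le C_{\s,d}\,\frac{N^{1-\s}}{\log N}\,
\max_{M\le N}\Big(\frac1M\sum_{m\le M}d(m)^2\Big)^{1/2}.
\]
\end{thm}

Here the weight is fixed before the signs are drawn. For one of the main examples in \cite{W}, the indicator $d_K$ of the integers coprime to $K$, this makes no difference. Indeed, $\DD(s)$ is a polynomial in the variables $p^{-it}$, and $\DD_{d_K}(s)$ is obtained by setting some of them equal to zero. Kronecker's theorem and the maximum principle therefore give, for every choice of signs,
\begin{equation}\label{maxp}
\sup_{K\ge1}\ \sup_{t\in\R}|\DD_{d_K}(\s+it)|=\sup_{t\in\R}|\DD(\s+it)|.
\end{equation}
But sub-multiplicativity also allows us to sieve by composite moduli, and then (\ref{maxp}) says nothing. We are led to ask: \emph{how large can the polynomial be made by a sub-multiplicative weight chosen after the signs?} To our knowledge this has not been considered. We answer it for bounded weights.

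\medskip
Let $\W$ be the set of sub-multiplicative functions $d$ with values in $[0,1]$ such that $d(1)=1$ and $d(n)\le d(n/p)$ for $p\mid n$. These satisfy the hypotheses of Theorem \ref{weber} with $C=C_1=\lambda=1$. We grade $\W$ by the size of the moduli used. Given $y\ge2$ and numbers $w_b\in[0,1]$, $2\le b\le y$, put
\begin{equation}\label{dw}
d_w(n)=\min_F\prod_{b\in F}w_b,
\end{equation}
where $F$ runs over the sets, possibly empty, of pairwise coprime divisors of $n$ lying in $[2,y]$. Then $d_w\in\W$, because admissible sets for coprime $m$ and $n$ can be joined. Moreover $d_w$ is the largest $d\in\W$ with $d(b)\le w_b$ for $2\le b\le y$, since any such $d$ satisfies $d(n)\le d(\prod_Fb)\le\prod_Fw_b$.

We call the $d_w$ the weights of \emph{level} $y$, and denote their set by $\W_y$. These sets increase with $y$, and every $d\in\W$ agrees on $[1,N]$ with a member of $\W_N$. For every set of integers $\BB\subset[2,y]$, the class $\W_y$ contains the indicator $f_\BB$ of the integers with no divisor in $\BB$.

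The answer involves a constant. Put
\[
Q(a)=a\log a-a+1,\qquad H(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},
\]
and
\begin{equation}\label{kappa}
\kappa=\min\Big\{Q(a)+\tfrac12Q(b):\ a,b>0,\ H(a,b)=1\Big\}\approx0.05385 .
\end{equation}

\begin{thm}\label{main}
Let $0\le\s<1/2$ and $0<\eta\le1$. Let $2\le y\le x\le N$ with $x\ge N^\eta$. Put $z=\min(y,N/y)$, $L=\log\log(100z)$ and
\[
B=\frac{N^{1/2-\s}\,y^{1/2}}{(\log 2z)^{\kappa}},\qquad
B_0=\frac{N^{1/2-\s}\,x^{1/2}}{\log x}.
\]
There are constants $c=c(\s,\eta)>0$ and $C=C(\s)$ such that
\begin{equation}\label{mainA}
c\,BL^{-8}\le\E\sup_{d\in\W_y}|\DD_d(\s)|\le C\,BL
\end{equation}
and
\begin{equation}\label{mainB}
c\,(B_0+BL^{-8})\le\E\sup_{d\in\W_y}\ \sup_{t\in\R}|\DD_d(\s+it)|\le C\,(B_0+BL).
\end{equation}
The lower bounds already hold for the weights $f_\BB$, $\BB\subset(y/2,y]$. The upper bounds do not require $x\ge N^\eta$.
\end{thm}

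The power of $\log 2z$ is thus exact. We do not determine the power of $L$.

\smallskip
If the factor $\frac12$ is removed from (\ref{kappa}), the minimum becomes
$\delta=Q(1/\log2)\approx0.08607$. This is the exponent in Erd\H os's multiplication table problem: by Ford's theorem \cite{F1,F2}, for $3\le y\le\sqrt N$ the number of $n\le N$ with a divisor in $(y,2y]$ has order $N(\log y)^{-\delta}(\log\log y)^{-3/2}$. In that range, for $\s=0$ and the weights $f_\BB$ with $\BB\subset(y/2,y]$, this count and a union bound give the exponent $\delta/2\approx0.043$. Theorem \ref{main} shows that this is not the true exponent. Other exponents of this family occur in \cite{BMT,K,S}, in deterministic problems.

Here is a heuristic reading of (\ref{kappa}). Sieve by moduli of size $y$ having about $aL$ prime factors below $z$, and look at the multiples whose cofactor has about $bL$ such factors. There are about $y(\log z)^{-Q(a)}$ moduli, each with about $(N/y)(\log z)^{-Q(b)}$ multiples. If these sets of multiples do not overlap, each modulus gains the square root of the size of its set. The small primes of a multiple can be redistributed between modulus and cofactor in about $(\log z)^{H(a,b)}$ ways, and each way gives a modulus of the right size with probability about $1/\log z$. So overlaps begin when $H(a,b)=1$.

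\bigskip
\emph{Example 1.} Take $y=x$, so that the moduli and the primes range over the same interval. By (\ref{mainB}) at level $2$ and the contraction principle, each fixed $d\in\W$ gives an expected supremum $O(B_0)$. By (\ref{maxp}), so do all the $d_K$ together. Substitution in (\ref{mainB}) shows that composite moduli remove most of the logarithm in $B_0$, but not all of it.

\begin{cor}
Fix $0\le\s<1/2$ and $0<\eta<1$, and let $x=N^\eta$. As $N\to\infty$,
\[
\E\sup_{d\in\W_x}\ \sup_{t\in\R}|\DD_d(\s+it)|=\frac{N^{1/2-\s}\,x^{1/2}}{(\log N)^{\kappa+o(1)}}.
\]
\end{cor}

\emph{Example 2.} Take $x=N$. Comparing $B$ with $B_0$ gives the level up to which the Hal\'asz--Queff\'elec bound is uniform in the weight.

\begin{cor}
Fix $0\le\s<1/2$ and $\xi\in\R$. Let $x=N$ and $y=N(\log\log N)^{\xi}/(\log N)^2$. As $N\to\infty$, the quantity
\[
\frac{\log N}{N^{1-\s}}\ \E\sup_{d\in\W_y}\ \sup_{t\in\R}|\DD_d(\s+it)|
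\]
remains bounded if $\xi<2\kappa$, and tends to infinity if $\xi>2\kappa$.
\end{cor}

\emph{Example 3.} Take $y=x=N$, so that all of $\W$ is allowed. Theorem \ref{main} gives the order $N^{1-\s}$. Here there is also an asymptotic formula, to which the variable $t$ contributes nothing.

\begin{thm}\label{full}
Let $0\le\s<1/2$ and $x=N$. There is a constant $\gamma_\s>0$ such that, almost surely and in $L^1$,
\[
\lim_{N\to\infty}N^{\s-1}\sup_{d\in\W}\ \sup_{t\in\R}|\DD_d(\s+it)|
=\lim_{N\to\infty}N^{\s-1}\sup_{d\in\W}\DD_d(\s)=\gamma_\s .
\]
\end{thm}

Implied constants below may depend on $\s$, and in Section \ref{lower} also on $\eta$.

\section{Proof of the upper bounds in Theorem \ref{main}.}

We bound the metric entropy of $\W_y$. The saving comes from H\"older's inequality with weights $\lambda^{\Omega(n,z)}$, where $\Omega(n,z)$ counts the prime factors $p\le z$ of $n$ with multiplicity. Such weights are classical in the study of divisors \cite{HT}. The first lemma chooses the parameters.

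\begin{lem}\label{param}
There are $\alpha,\beta,\theta\in(0,1)$ such that $\nu=\alpha+\beta$ lies in $(1,2)$ and
\begin{equation}\label{rel}
H(\alpha,\beta)=1,\qquad \alpha^{1+\theta}=\beta^{\theta}=\nu^{\theta-1}.
\end{equation}
They satisfy
\begin{equation}\label{val}
2\kappa=2Q(\alpha)+Q(\beta)=(1+\theta)(1-\alpha)+\theta(1-\beta)+(1-\theta)(1-\nu).
\end{equation}
\end{lem}

\begin{proof}
For $0<\theta\le1$, let $\nu\in(1,2]$ be the unique root of $\nu^{-2/(1+\theta)}+\nu^{-1/\theta}=1$. Put $\alpha=\nu^{(\theta-1)/(1+\theta)}$ and $\beta=\nu^{(\theta-1)/\theta}$. These depend continuously on $\theta$, and $\alpha+\beta=\nu$. At $\theta=1$ we have $H(\alpha,\beta)=2\log2>1$. As $\theta\to0$ we have $\nu\to1$, $\alpha\to1$ and $\beta\to0$, so $H(\alpha,\beta)\to0$. Hence some $\theta\in(0,1)$ gives (\ref{rel}), and then $\alpha,\beta<1$ and $\nu<2$.

Since $Q(a)+Q(b)-Q(a+b)=1-H(a,b)$, the convex function
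\[
\Phi(a,b)=(1+\theta)Q(a)+\theta Q(b)+(1-\theta)Q(a+b)
\]
equals $2Q(a)+Q(b)$ on the curve $H=1$. By (\ref{rel}), its gradient vanishes at $(\alpha,\beta)$. Thus $2\kappa=\Phi(\alpha,\beta)=2Q(\alpha)+Q(\beta)$. The logarithmic terms of $\Phi(\alpha,\beta)$ add up to $(1-\theta)(\nu-\alpha-\beta)\log\nu=0$, which gives the last equality in (\ref{val}).
\end{proof}

Numerically, $\alpha\approx0.861$, $\beta\approx0.612$ and $\theta\approx0.441$. The proofs only need $0<\kappa<1/2$. Positivity follows from (\ref{val}), and $a=b=1/\log4$ in (\ref{kappa}) gives $\kappa\le3\delta/4$.

\begin{lem}\label{mean}
Fix $0<\lambda<2$ and $0\le\xi<1$. For $X\ge z\ge1$,
\[
\sum_{n\le X}\lambda^{\Omega(n,z)}n^{-\xi}\ll_{\lambda,\xi}X^{1-\xi}(\log2z)^{\lambda-1}.
\]
\end{lem}

\begin{proof}
By Halberstam and Richert \cite{HR}, a multiplicative function with $0\le f(p^j)\le\lambda_1\lambda_2^j$ and $\lambda_2<2$ satisfies
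$\sum_{n\le T}f(n)\ll_{\lambda_1,\lambda_2} T\exp\big(\sum_{p\le T}(f(p)-1)/p\big)$.
So for $1\le T\le X$,
\[
\sum_{n\le T}\lambda^{\Omega(n,z)}\ll T\big(\log(2\min(T,z))\big)^{\lambda-1}
\ll T(\log2z)^{\lambda-1}\big(1+\log(X/T)\big).
\]
Now sum over the ranges $T/2<n\le T$ with $T=X/2^i$.
\end{proof}

Equip the cube of parameters $w=(w_b)_{2\le b\le y}$ with the pseudo-metric
\[
\rho(w,w')^2=\frac{1-2\s}{N^{1-2\s}}\sum_{n\le N}\frac{(d_w(n)-d_{w'}(n))^2}{n^{2\s}} .
\]
Its diameter is at most $1$. Let $\mathcal N(u)$ be the least number of closed balls of radius $u$ covering the cube.

\begin{prop}\label{entropy}
For $0<u\le1$,
\[
\log\mathcal N(u)\ll y\,\min\Big(\log\frac2u,\ \frac1{u^2(\log2z)^{2\kappa}}\Big).
\]
\end{prop}

\begin{proof}
Put $e_b=|w_b-w'_b|$ and $S(n)=\sum_{b\mid n,\,2\le b\le y}e_b$. Each product in (\ref{dw}) changes by at most $S(n)$ when $w$ is replaced by $w'$. Hence
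\begin{equation}\label{lip}
(d_w(n)-d_{w'}(n))^2\le\min(1,S(n)).
\end{equation}

Bounding the right side by $S(n)$ gives $\rho(w,w')^2\ll\sum_be_b/b$. For $0<\mu\le1$, cut the $b$-th side of the cube into $\lceil y/(\mu b)\rceil$ equal parts. Each resulting box has diameter $O(\mu^{1/2})$. Since $\sum_{b\le y}\log(y/b)\le y$, there are at most $(2e/\mu)^y$ boxes. This proves the first bound.

For the second bound, note that $\beta^\theta\nu^{1-\theta}=1$, so that
\[
\min(1,S(n))\le S(n)^\theta=\big(S(n)\beta^{\Omega(n,z)}\big)^\theta\big(\nu^{\Omega(n,z)}\big)^{1-\theta}.
\]
Put $c_b=\beta^{\Omega(b,z)}/b$. As $N/b\ge z$ for $b\le y$, Lemma \ref{mean} gives
\[
\sum_{n\le N}\frac{S(n)\beta^{\Omega(n,z)}}{n^{2\s}}
=\sum_be_b\frac{\beta^{\Omega(b,z)}}{b^{2\s}}\sum_{m\le N/b}\frac{\beta^{\Omega(m,z)}}{m^{2\s}}
\ll N^{1-2\s}(\log2z)^{\beta-1}\sum_bc_be_b .
\]
It also gives $\sum_{n\le N}\nu^{\Omega(n,z)}n^{-2\s}\ll N^{1-2\s}(\log2z)^{\nu-1}$. By (\ref{lip}) and H\"older's inequality,
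\begin{equation}\label{holder}
\rho(w,w')^2\ll\Lambda\Big(\sum_bc_be_b\Big)^\theta,\qquad
\Lambda=(\log2z)^{\theta(\beta-1)+(1-\theta)(\nu-1)}.
\end{equation}

Let $r=\theta/(1+\theta)$, so that $\beta^r=\alpha$ and $(1-r)\theta=r$. As $y\ge z$, Lemma \ref{mean} yields
\[
\Sigma:=\sum_{2\le b\le y}c_b^r=\sum_{2\le b\le y}\alpha^{\Omega(b,z)}b^{-r}
\ll y^{1/(1+\theta)}(\log2z)^{\alpha-1}.
\]
For $\mu>0$, now cut the $b$-th side into $\lceil c_b/\mu\rceil$ equal parts. Two points of the same box satisfy $c_be_b\le\min(c_b,\mu)\le c_b^r\mu^{1-r}$. By (\ref{holder}), each box has squared diameter $O(\Lambda\Sigma^\theta\mu^r)$. Since $\log\lceil v\rceil\ll v^r$ for all $v>0$, the logarithm of the number of boxes is $O(\Sigma\mu^{-r})$. Choose $\mu$ so that $\Lambda\Sigma^\theta\mu^r$ is a small multiple of $u^2$. Then, by (\ref{val}),
\[
\log\mathcal N(u)\ll u^{-2}\Lambda\,\Sigma^{1+\theta}\ll u^{-2}\,y\,(\log2z)^{-2\kappa}.\qedhere
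\]
\end{proof}

We use three standard facts, see \cite{LT}. First, replacing the $\e_n$ by $\sqrt{\pi/2}\,g_n$, with $g_n$ independent standard normal variables, does not decrease our expected suprema. Second, by Dudley's theorem, the expected supremum of a centered Gaussian process is at most an absolute constant times the integral of the square root of its metric entropy. Third, by the Sudakov--Fernique inequality, $\E\sup X\le\E\sup Y$ for centered Gaussian processes such that the $L^2$-increments of $X$ do not exceed those of $Y$. Absolute values cost little: $\E\sup|X|\le2\,\E\sup X+\E|X(\tau_0)|$ for any index $\tau_0$, and the last term will be $O(N^{1/2-\s})=O(B)$.

Put $G(w)=\sum_{n\le N}g_nd_w(n)n^{-\s}$ and $u_0=1/\log(100z)$. By Proposition \ref{entropy},
\begin{equation}\label{G}
\E\sup_wG(w)\ll N^{1/2-\s}y^{1/2}\Big(\int_0^{u_0}\sqrt{\log(2/u)}\,du
+\frac1{(\log2z)^{\kappa}}\int_{u_0}^1\frac{du}u\Big)\ll BL,
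\end{equation}
because the first integral is $O(u_0^{1/2})$ and the second equals $L$. The restriction $P^+(n)\le x$ only decreases the increments. This proves the upper bound in (\ref{mainA}).

\medskip
To include the supremum over $t$, let $v_p(n)$ be the $p$-adic valuation of $n$. For $\varphi=(\varphi_p)_{p\le x}$ with $\varphi_p\in[0,1]$, put
\begin{equation}\label{chi}
\chi_\varphi(n)=\exp\Big(2i\pi\sum_{p\le x}v_p(n)\varphi_p\Big).
\end{equation}
On the integers occurring in (\ref{def}), each function $n^{-it}$ has this form. We have
\[
|\chi_\varphi(n)-\chi_{\varphi'}(n)|^2\le4\pi\sum_{p\le x}v_p(n)|\varphi_p-\varphi_p'|,
\qquad
\sum_{n\le N}\frac{v_p(n)}{n^{2\s}}\ll\frac{N^{1-2\s}}p .
\]
Let $X(w,\varphi)$ be the real or the imaginary part of $\sum g_nd_w(n)\chi_\varphi(n)n^{-\s}$, summed as in (\ref{def}). It follows that
\[
\|X(w,\varphi)-X(w',\varphi')\|_2^2\le2\|G(w)-G(w')\|_2^2
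+C_\s^2N^{1-2\s}\sum_{p\le x}\frac{|\varphi_p-\varphi'_p|}{p}.
\]
The right side is the squared increment of the process
\[
\sqrt2\,G(w)+C_\s N^{1/2-\s}\sum_{p\le x}p^{-1/2}\,W_p(\varphi_p),
\]
where the $W_p$ are independent Brownian motions, independent of $G$. Since $\sum_{p\le x}p^{-1/2}\ll x^{1/2}/\log x$, comparison and (\ref{G}) give $\E\sup X\ll BL+B_0$. This proves the upper bound in (\ref{mainB}).\qed

\section{Intermediate results.}

The lower bounds need many moduli whose sets of multiples hardly overlap. The first lemma turns such a family into a large value of the polynomial. It adapts to composite moduli the choice of signs on disjoint cells made in \cite{LW1}.

\begin{lem}\label{isol}
Let $\BB$ be a finite set of integers $b\ge2$. For $b\in\BB$, let $M_b$ be a set of multiples $n\le N$ of $b$ with $P^+(n)\le x$. Suppose that every element of $\bigcup_bM_b$ has at most $R$ divisors in $\BB$, where $R\ge1$. Then
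\[
\E\max_{\mathcal C\subset\BB}\DD_{f_{\mathcal C}}(\s)\gg\frac{1}{R\,N^{\s}}\sum_{b\in\BB}|M_b|^{1/2}.
\]
\end{lem}

\begin{proof}
Form $\BB^*\subset\BB$ by keeping each element independently with probability $1/(2R)$. For $b\in\BB^*$, let $M_b^*$ consist of those $n\in M_b$ whose only divisor in $\BB^*$ is $b$. Given that $b$ is kept, each $n\in M_b$ lies in $M_b^*$ with probability at least $1/2$. Also $|M_b^*|^{1/2}\ge|M_b^*|/|M_b|^{1/2}$ when $M_b$ is not empty. Taking expectations, we can fix $\BB^*$ with
\[
\sum_{b\in\BB^*}|M_b^*|^{1/2}\ge\frac1{4R}\sum_{b\in\BB}|M_b|^{1/2}.
\]

The sets $M_b^*$ are disjoint. Put $Y_b=\sum_{n\in M_b^*}\e_nn^{-\s}$ and choose $\mathcal C=\{b\in\BB^*:Y_b<0\}$. The set $M_b^*$ then contributes $\max(Y_b,0)$ to $\DD_{f_{\mathcal C}}(\s)$. The signs outside $\bigcup M_b^*$ are independent of $\mathcal C$, so their contribution has mean zero. By Khintchine's inequality,
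\[
\E\DD_{f_{\mathcal C}}(\s)=\frac12\sum_{b\in\BB^*}\E|Y_b|\gg N^{-\s}\sum_{b\in\BB^*}|M_b^*|^{1/2}.\qedhere
\]
\end{proof}

Next we choose the small prime factors of the moduli and of their cofactors. Let $z$ be large, $L=\log\log(100z)$, and let $\mathcal P$ be the set of primes in $(L^{10},z^{1/(100L)}]$. By Mertens' theorem, $\ell=\sum_{p\in\mathcal P}1/p$ satisfies
\begin{equation}\label{ell}
e^{\ell}\asymp\frac{\log z}{L\log L},\qquad L/2\le\ell\le L.
\end{equation}
Put $k=\lfloor\alpha\ell\rfloor$ and $k'=\lfloor\beta\ell\rfloor$. Let $\mathcal A$ and $\mathcal A'$ be the sets of products of $k$ and of $k'$ distinct primes from $\mathcal P$, respectively. Their elements are at most $z^{1/100}$. For $a\in\mathcal A$ and $a'\in\mathcal A'$, put
\[
\Delta(a,a')=\#\{a^*\in\mathcal A:\ a^*\mid aa',\ a/2\le a^*\le2a\}.
\]

The next proof uses two devices of Ford \cite{F2}: the cycle lemma, and summation over the largest prime at which two divisors differ. See also \cite{F3} for large sets with few coincidences among their products. Here the competing divisors have a prescribed number of prime factors. This replaces a power of $2$ by a binomial coefficient, and produces the constraint $H=1$.

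\begin{prop}\label{pairs}
There is an absolute constant $C_2$ such that, for large $z$, the set $\mathcal G$ of coprime pairs $(a,a')\in\mathcal A\times\mathcal A'$ with $\Delta(a,a')\le C_2L^3$ satisfies
\[
\sum_{(a,a')\in\mathcal G}\frac1{aa'}\ge\frac1{2L^2}\,\frac{\ell^{k}}{k!}\,\frac{\ell^{k'}}{k'!}.
\]
\end{prop}

\begin{proof}
Let $q_1,\ldots,q_{k+k'}$ be independent, with $\Prob\{q_i=p\}=1/(\ell p)$ for $p\in\mathcal P$. Put $I_0=\{1,\ldots,k\}$, $I_1=\{k+1,\ldots,k+k'\}$ and $t_h=\exp(e^h)$. Let $\mathcal E$ be the event that, for all integers $h\ge1$,
\begin{equation}\label{barrier}
\#\{i\in I_0:q_i\le t_h\}\le\alpha h+C_0,\qquad
\#\{i\in I_1:q_i\le t_h\}\le\beta h+C_0.
\end{equation}

We first show that $\Prob(\mathcal E)\ge L^{-2}$ for a suitable absolute constant $C_0$. Let $U_1,\ldots,U_k$ be independent and uniform on $(0,1]$, and let $n_j$ of them fall in $((j-1)/k,j/k]$. The numbers $n_j-1$ have sum zero. So some cyclic shift of them has only non-positive partial sums: start just after a maximal partial sum. Their joint law is invariant under cyclic shifts. Hence, with probability at least $1/k$, we have $\#\{i:U_i\le v\}\le kv+1$ for all $v\in[0,1]$.

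Realize $q_1,\ldots,q_k$ as quantile transforms of the $U_i$. Since $\Prob\{q_i\le t_h\}\le(h+O(1))/\ell$, the first half of (\ref{barrier}) holds for all $h$ with probability at least $1/k$. The second half is independent of the first, and holds with probability at least $1/k'$. This proves the claim.

Now let $Z$ be the number of sets $I\subset I_0\cup I_1$ such that
\begin{equation}\label{close}
|I|=k,\qquad I\ne I_0,\qquad\frac12\le\prod_{i\in I}q_i\Big/\prod_{i\in I_0}q_i\le2 .
\end{equation}
For such an $I$, take $i$ in the symmetric difference $I\triangle I_0$ with $q_i$ maximal. Define $h$ by $t_{h-1}<q_i\le t_h$, so that $1\le h\le L+1$. Then
\[
i\in I\triangle I_0\subset J:=\{i\}\cup\{j\ne i:q_j\le t_h\}.
\]

Fix $i$ and $h$, and condition on the $q_j$ with $j\ne i$. This determines $J$, and also $m=|J\cap I_0|$ and $m'=|J\cap I_1|$. The pair $(i,h)$ contributes to $Z\mathbf 1_{\mathcal E}$ only if $m\le\alpha h+C_0$ and $m'\le\beta h+C_0$. Since $|I|=k$, the set $I\cap J$ has $m$ elements, and it determines $I$. By the binomial theorem and (\ref{rel}), the number of candidates for $I$ is at most
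\[
\binom{m+m'}{m}\le\Big(\frac\nu\alpha\Big)^{m}\Big(\frac\nu\beta\Big)^{m'}\ll e^{hH(\alpha,\beta)}=e^h .
\]
For each candidate, (\ref{close}) confines $q_i$ to a set $[U,4U]\cap(t_{h-1},t_h]$, with $U$ depending only on $I$ and the other $q_j$. By Chebyshev's bound, this has probability $O(e^{-h}/\ell)$. Summing over the candidates, and then over $i$ and $h$, we get
\[
\E Z\mathbf 1_{\mathcal E}\ll(k+k')(L+1)/\ell\ll L .
\]

By Markov's inequality, $\mathcal E\cap\{1+Z>C_2L^3\}$ has probability at most $L^{-2}/4$ if $C_2$ is large. The probability that two of the $q_i$ coincide is at most $(2L)^2L^{-10}\le L^{-2}/4$. So, with probability at least $L^{-2}/2$, the $q_i$ are distinct and $1+Z\le C_2L^3$. In that case $a=\prod_{I_0}q_i$ and $a'=\prod_{I_1}q_i$ satisfy $\Delta(a,a')=1+Z$, and $(a,a')\in\mathcal G$. Finally, a given pair of $\mathcal G$ occurs with probability $k!\,k'!/(aa'\ell^{k+k'})$.
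\end{proof}

The large prime factors are supplied by a standard type of estimate, which we prove in the form needed.

\begin{lem}\label{rough}
Let $A\ge1$, and let $v$ be large in terms of $A$. If $V\ge v^4$ and $v^4\le X\le V^A$, then $(X/2,X]$ contains $\gg_AX/\log v$ integers all of whose prime factors lie in $(v,V]$.
\end{lem}

\begin{proof}
Replacing $V$ by $\min(V,X)$, we may assume $V\le X$. Put $j=\lceil2\log X/\log V\rceil$ and $T=X^{1/j}$. Then $2\le j\le2A+1$ and $v^{4/3}\le V^{1/3}\le T\le V^{1/2}$.

Choose $m\le T^{1/20}$ with no prime factor $\le v$, allowing $m=1$. Choose primes $q_1,\ldots,q_{j-1}$ in $(T^{1-1/(20j)},T]$. Then $Y=X/(mq_1\cdots q_{j-1})$ lies in $[T^{19/20},T^{21/20}]$, and there are $\gg Y/\log T$ primes $q_j\in(Y/2,Y]$. Each product $mq_1\cdots q_j$ is of the required kind, and arises at most $j!$ times. The sum of $1/q$ over the range of $q_1$ is $\gg1/j$. Moreover,
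\[
\sum_m\frac1m\ge\prod_{p\le v}\Big(1-\frac1p\Big)\sum_{n\le T^{1/20}}\frac1n\gg\frac{\log T}{\log v}.
\]
Multiplying these estimates gives the result.
\end{proof}

\section{Proof of the lower bounds in Theorem \ref{main}.}\label{lower}

\emph{Proof of (\ref{mainA}) for large $z$.} Suppose that $z\ge z_0(\eta)$. Let $\RR_1$ be the set of integers with all prime factors in $(z^{1/20},z^{1/5}]$, and $\RR_2$ the set of those with all prime factors in $(z^{1/5},x]$. Recall that $x\ge y\ge z$ and $N\le x^{1/\eta}$. By Lemma \ref{rough},
\begin{equation}\label{count}
|\RR_i\cap(X/2,X]|\gg X/\log z
\end{equation}
for $z^{0.99}\le X\le z$ if $i=1$, and for $z^{0.99}\le X\le N$ if $i=2$.

Put $(\RR,\RR')=(\RR_1,\RR_2)$ if $y\le N/y$, and $(\RR,\RR')=(\RR_2,\RR_1)$ otherwise. In both cases, for $a\in\mathcal A$ and $a'\in\mathcal A'$, estimate (\ref{count}) applies to $\RR$ with $X=y/a$ and to $\RR'$ with $X=N/(ya')$. Define
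\[
\BB=\{aP:\ a\in\mathcal A,\ P\in\RR,\ y/2<aP\le y\},
\]
and, for $b=aP\in\BB$,
\[
M_b=\Big\{b\,a'P':\ (a,a')\in\mathcal G,\ P'\in\RR',\ \frac N{2y}<a'P'\le\frac Ny\Big\}.
\]
The factorizations $aP$ and $a'P'$ are unique, since the ranges of primes are disjoint. Every $n\in M_b$ satisfies $n\le N$ and $P^+(n)\le x$.

Let $n=aPa'P'\in M_b$, and let $b^*=a^*P^*\in\BB$ divide $n$. Then $a^*\mid aa'$ and $P^*\mid P$. The integer $P/P^*=ba^*/(b^*a)$ is less than $2z^{1/100}<z^{1/20}$, and so equals $1$. Hence $a^*/a=b^*/b\in(1/2,2)$. Thus $n$ has at most $\Delta(a,a')$ divisors in $\BB$, and Lemma \ref{isol} applies with $R=C_2L^3$.

It remains to count. Put $\psi(a)=\sum_{a':(a,a')\in\mathcal G}1/a'$. By (\ref{count}), each $a\in\mathcal A$ gives $\gg y/(a\log z)$ moduli $b$, and each of them has $|M_b|\gg N\psi(a)/(y\log z)$. Since $\psi(a)\le\ell^{k'}/k'!$, Proposition \ref{pairs} gives
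\begin{align*}
\sum_{b\in\BB}|M_b|^{1/2}
&\gg\frac{(Ny)^{1/2}}{(\log z)^{3/2}}\Big(\frac{\ell^{k'}}{k'!}\Big)^{-1/2}\sum_{a\in\mathcal A}\frac{\psi(a)}a\\
&\gg\frac{(Ny)^{1/2}}{L^2(\log z)^{3/2}}\ \frac{\ell^k}{k!}\Big(\frac{\ell^{k'}}{k'!}\Big)^{1/2}.
\end{align*}
By Stirling's formula, $\ell^k/k!\asymp L^{-1/2}e^{(1-Q(\alpha))\ell}$, and likewise for $k'$ and $\beta$. From (\ref{val}) and (\ref{ell}) we obtain
\[
\sum_{b\in\BB}|M_b|^{1/2}\gg\frac{(Ny)^{1/2}\,e^{(3/2-\kappa)\ell}}{L^{11/4}(\log z)^{3/2}}
\gg\frac{(Ny)^{1/2}}{L^{5}(\log z)^{\kappa}} .
\]
Lemma \ref{isol} now gives the lower bound $cBL^{-8}$.

\medskip
\noindent\emph{Proof of (\ref{mainA}) for bounded $z$.} We use the classical estimate (\cite{T}, Chapter III.5)
\begin{equation}\label{psi}
\#\{m\le X:P^+(m)\le x\}\gg_\eta X\qquad(1\le X\le x^{1/\eta}).
\end{equation}
Let $z<z_0(\eta)$. Take for $\BB$ all integers in $(y/2,y]$, and put $M_b=\{bm:m\le N/y,\ P^+(m)\le x\}$. A divisor in $\BB$ of an integer $n\le N$ is at most $y$, and its cofactor is less than $2N/y$. So we may take $R=2z$ in Lemma \ref{isol}. With (\ref{psi}), this gives a lower bound $\gg N^{-\s}y(N/y)^{1/2}\gg B$.

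\medskip
\noindent\emph{Proof of (\ref{mainB}).} In view of (\ref{mainA}), it suffices to show that $\E\sup_t|\DD(\s+it)|\gg B_0$. This is essentially in \cite{LW1}, and it also follows from Lemma \ref{isol}. Take for $\BB$ the primes in $(x/2,x]$, and put $M_p=\{pm:m\le N/x,\ P^+(m)\le x\}$. These primes are at least $\sqrt x$, so we may take $R=2/\eta$. The weights $f_{\mathcal C}$, $\mathcal C\subset\BB$, are of the form $d_K$. By (\ref{maxp}) and (\ref{psi}),
\[
\E\sup_{t\in\R}|\DD(\s+it)|\gg N^{-\s}\,\frac x{\log x}\Big(\frac Nx\Big)^{1/2}=B_0 .
\]
The proof of Theorem \ref{main} is complete.\qed

\section{Proof of Theorem \ref{full}.}

For $u\in\R^N$ put $F(u)=\sup_{d\in\W}\sum_{n\le N}u_nd(n)n^{-\s}$. Let
\[
m_N=\E F\big((\e_n)\big),\qquad T_N=\sup_{d\in\W}\ \sup_{t\in\R}|\DD_d(\s+it)|.
\]
We use the bounded differences inequality \cite{McD} in the following form. If changing $\e_n$ changes a function $Y$ of $\e_1,\ldots,\e_N$ by at most $2n^{-\s}$, then
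\begin{equation}\label{conc}
\Prob\{|Y-\E Y|\ge v\}\le2\exp\big(-c_\s v^2N^{2\s-1}\big)\qquad(v>0).
\end{equation}
This applies to $T_N$ and to $F((\e_n))$. By (\ref{conc}) and the Borel--Cantelli lemma, it is enough to show that $\E T_N=m_N+o(N^{1-\s})$ and that $N^{\s-1}m_N$ has a positive limit.

\medskip
\noindent\emph{Removing $t$.} Clearly $\E T_N\ge m_N$. The function $u\mapsto\E F((\e_nu_n))$ is convex and equals $m_N$ at every vertex of $[-1,1]^N$. So it is at most $m_N$ on that cube. With the notation (\ref{chi}),
\[
T_N\le\sup_{\varphi_0,\varphi}F\Big(\big(\e_n\,\mathrm{Re}\,(e^{2i\pi\varphi_0}\chi_\varphi(n))\big)\Big),
\]
where $\varphi_0\in[0,1]$. Round all phases to multiples of $1/\lceil\log^2N\rceil$. As each $n\le N$ has $O(\log N)$ prime factors, this changes $F$ by $O(N^{1-\s}/\log N)$. There remain $\exp(O(N\log\log N/\log N))$ random variables. Each has mean at most $m_N$ and satisfies (\ref{conc}). A union bound gives
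\[
\E T_N\le m_N+O\Big(N^{1-\s}\Big(\frac{\log\log N}{\log N}\Big)^{1/2}\Big).
\]

\noindent\emph{Existence of the limit.} We split the divisibility relation into independent pieces, as Angelo \cite{A} and McNew \cite{McN} do to count primitive sets. Call a subset of a set $S$ of integers \emph{closed} if, with each of its elements, it contains all divisors of that element lying in $S$. Fix an integer $J\ge2$. For $N\ge J$, let $m_{N,J}$ be the expected maximum of $\sum_{n\in A}\e_nn^{-\s}$ over the closed subsets $A$ of $(N/J,N]$.

If $A$ is closed, then the indicator of $A\cup[1,N/J]$ belongs to $\W$. Conversely, the restriction of any $d\in\W$ to $(N/J,N]$ is an average of the indicators of the closed sets $\{d>v\}$, $0<v<1$. Hence
\begin{equation}\label{trunc}
|m_N-m_{N,J}|\le\sum_{n\le N/J}n^{-\s}\le2(N/J)^{1-\s}.
\end{equation}

Write $n=qm$, where $P^+(m)\le J$ and $q$ has no prime factor $\le J$. If one element of $(N/J,N]$ divides another, their ratio is less than $J$, so they have the same $q$. The maximum therefore splits, and
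\[
m_{N,J}=\sum_{q\le N}q^{-\s}h_J(N/q),
\]
where $q$ runs over the integers with no prime factor $\le J$. Here $h_J(X)$ is the expected maximum of $\sum_{m\in A}\e_mm^{-\s}$ over the closed subsets $A$ of $\{X/J<m\le X:P^+(m)\le J\}$.

The function $h_J$ is a step function with $0\le h_J(X)\ll_J(\log2X)^{\pi(J)}$ for $X\ge1$. In particular, $v^{-\s}h_J(1/v)\ll_Jv^{-3/4}$ on $(0,1]$. The integers $q$ form a periodic set, so the Riemann sums converge:
\[
\lim_{N\to\infty}N^{\s-1}m_{N,J}=\prod_{p\le J}\Big(1-\frac1p\Big)\int_0^1v^{-\s}h_J(1/v)\,dv .
\]
By (\ref{trunc}), the upper and lower limits of $N^{\s-1}m_N$ differ by at most $4J^{\s-1}$. Since $J$ is arbitrary, the limit $\gamma_\s$ exists.

Finally, the indicator of $[1,N/2]\cup\{N/2<n\le N:\e_n=1\}$ belongs to $\W$. Thus $m_N\ge\frac12\sum_{N/2<n\le N}n^{-\s}$, and $\gamma_\s>0$.\qed

\end{document}
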